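# Flat search for local stochastic optimization with integer variables and hidden constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a function of $d$ integer variables observed with $\sigma$-sub-Gaussian error. The constraints are hidden: an oracle reports only whether an integer point is feasible. We are given a feasible point and a radius $R$ enclosing its sublevel set. For $d\ge2$, a global solution can require order $R^d$ oracle calls even when the problem is convex. We show that in fixed dimension local solutions are exponentially cheaper. First, suppose the feasible region is a union of a fixed number of convex sets and the objective is quasiconvex on each. Then a number of calls polynomial in $\log R$, $\sigma/\epsilon$ and $\log(1/\delta)$ yields an $\epsilon$-local solution with probability $1-\delta$. Second, for one convex set and a convex objective, the minimax number of calls is $\Theta(\log R+\sigma^2\epsilon^{-2}\log(1/\delta))$, and the number of local optimality tests needed depends on $d$ alone. Third, exponential dependence on $d$ is unavoidable, and one hidden reverse convex constraint forces $\Omega(R^{1/3})$ calls in the plane. All bounds count oracle calls, not arithmetic operations.

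**Keywords** Local stochastic optimization · Hidden constraints · Integer variables · Oracle complexity · Geometry of numbers

**Mathematics Subject Classification** 90C10 · 90C15 · 90C56 · 90C60

## 1 Introduction

The subject of this paper is the simulation optimization problem

$$\text{minimize } f(x):=\mathbb E[F(x,\xi)]\quad\text{subject to } x\in\mathcal X\subseteq\mathbb Z^d, \tag{Q}$$

in the oracle model of Ragavan, Hunter, Pasupathy and Taaffe [16]. A *feasibility oracle* reports whether an integer point belongs to $\mathcal X$. It returns no constraint value and no separating hyperplane. At a point known to be feasible, a *stochastic oracle* returns one observation of $F(x,\xi)$. Neither oracle accepts fractional points. We count calls to both, and we put $f=+\infty$ outside $\mathcal X$.

A point $x\in\mathcal X$ is an *$\epsilon$-local solution* if $f(x)\le f(y)+\epsilon$ for each of its $2d$ lattice neighbors $y$. We are given $x_0\in\mathcal X$ and a number $R$ such that every point at least as good as $x_0$ lies within distance $R$ of it.

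Solvers such as R-SPLINE [21] and ADALINE [16] alternate a local optimality test with line searches. The test secures convergence. The line searches are meant to cover long distances in few steps, and doubling indeed covers distance $R$ in $\log R$ steps when $d=1$. The theory of these solvers is asymptotic and does not say whether such a gain is possible when $d>1$.

Hidden constraints make the question delicate. Minimize $-x_1-x_2$ on the strip $0\le x_2\le x_1\le \min\{x_2+1,n\}$. Every point except the last has one improving neighbor, and the line through that neighbor leaves the strip at the next step. In general the feasible set may be thin in several unknown directions, with no lattice point in its interior.

Global optimization is out of reach altogether. If $y$ is a primitive vector with $y_1>0$, then $\{0,y\}$ is the set of lattice points of a segment. For $d\ge2$, minimizing $-x_1$ on this set requires guessing $y$ among order $R^d$ candidates. We ask when a *local* solution can be found at a cost polynomial in $\log R$.

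### 1.1 Approach and key results

Call Problem Q *$p$-piecewise quasiconvex* if there are convex sets $K_1,\dots,K_p\subseteq\mathbb R^d$ and quasiconvex functions $f_i:K_i\to\mathbb R$ with

$$\mathcal X=\mathbb Z^d\cap\bigcup_{i=1}^pK_i,\qquad f(x)=\min\{f_i(x):x\in K_i\}.$$

Call it *convex* if $p=1$ and $f_1$ is convex. The pieces may overlap and have any shape. No continuity is assumed, and the oracles do not reveal which piece is active. Among the test problems of [16], the quadratic has a convex mean objective. The mean objective in bus scheduling is convex on each of the $d!$ orderings of the buses.

For $\sigma$-sub-Gaussian noise and failure probability $\delta$, we prove the following.

(a) For fixed $d$ and $p$, an $\epsilon$-local solution of a $p$-piecewise quasiconvex problem can be found by examining $O(\log^{d+2}R)$ points. Each point needs $O(1+\sigma^2\epsilon^{-2}\log^2R\,\log(\delta^{-1}\log R))$ observations. Without noise, the solution is exact (Theorem 1).

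(b) For convex problems, $(Cd)^{3d}(\log R+\sigma^2\epsilon^{-2}\log(1/\delta))$ calls suffice, where $C$ is an absolute constant. At most $(Cd)^{3d}$ local optimality tests are performed, however large $R$ is (Theorem 2).

(c) The bound in (b) is optimal for each fixed $d$. For $R\ge4^{d+2}$, even a known linear objective requires $\Omega(2^{d/2}\log R)$ calls (Theorem 3).

(d) Unions cannot be replaced by differences. On a difference of two planar convex sets, a known linear objective requires $\Omega(R^{1/3})$ calls (Theorem 4).

The main idea is to keep the better neighbors returned by the optimality test and to sort them by residue modulo a constant $m$. Congruent points span a simplex that is an $m$-fold dilate of a lattice simplex. Within its own affine hull, such a simplex is so rich in lattice points that continuous search methods can be imitated.

We therefore replace line search by search in these affine hulls, which we call *flats*. Each search brings the objective to a level at which some piece has lost half of its volume in that flat. In the convex case, one search leaves room for no further such simplex. A recursion on the dimension then bounds the number of tests.

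### 1.2 Existing methods

COMPASS [10], R-SPLINE [21] and ADALINE [16] converge to local solutions without convexity. The deterministic method of Liuzzi, Lucidi and Rinaldi [15] searches along a growing set of primitive directions. None of these comes with a bound polynomial in $\log R$. For arbitrary objectives no such bound exists, since local search on grids of dimension at least two needs polynomially many queries in the side length [1, 23]. Zhang, Zheng and Lavaei [22] obtain global guarantees from noisy values under discrete convexity on a known domain.

Convex integer minimization in fixed dimension is polynomial by methods descending from Lenstra [14]. These use separation oracles, which need only be queried at integer points [5, 3]. With function values alone, Larson et al. [12] give a finite method for a known feasible set.

The closest complexity results are those of Chirkov et al. [6] and Veselov et al. [20]. They show that general quasiconvex integer minimization needs order $R^d$ comparisons, and they obtain $O(\log R)$ in fixed dimension for the narrower conic and discrete convic classes. Those classes do not cover hidden constraints, which act as a plateau at $+\infty$. Baes et al. [4] already noted that infinite values can force enumeration.

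Membership oracles suffice for continuous convex optimization, given an inner ball and fractional queries [13]. Neither is available here. Polynomial augmentation schemes such as [9] use explicit constraints and greedy steps. We know of no earlier bound polynomial in $\log R$ for Problem Q under a general hidden convex constraint with $d\ge2$.

Several ingredients are borrowed. Enlarging an inscribed simplex and recursing on flats go back to [14]. Dadush, Eisenbrand and Rothvoss [7] use residue classes to reduce exact integer programming to its approximate version. Refining estimates until a difference in values is resolved is standard in noisy convex optimization [2]. The alternation of test and search is taken from [21, 16].

## 2 Preliminaries

We collect the geometric tools and then state the assumptions.

### 2.1 Notation, definitions, and useful results

A *flat* $H$ is the affine hull of a set of points of $\mathbb Z^d$. When working in a flat of dimension $k\ge1$, we identify $(H,H\cap\mathbb Z^d)$ with $(\mathbb R^k,\mathbb Z^k)$ and measure volume in these coordinates. A sublattice of $\mathbb Z^d$ has determinant at least one. Hence a lattice polytope $P\subseteq H$ lying in a Euclidean ball of radius $R$ in $\mathbb R^d$ satisfies

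$$\operatorname{vol}P=0\quad\text{or}\quad 1/k!\le\operatorname{vol}P\le(2R)^k. \tag{1}$$

A subset of $H$ is in *general position* if any $k+1$ or fewer of its points are affinely independent.

**Definition 1** The *covering radius* $\mu(P)$ of a convex body $P\subset\mathbb R^k$ is the least $s$ such that every translate of $sP$ contains a lattice point. We put $\mu(P)=\infty$ if $P$ has empty interior.

If $P$ contains a translate of $\beta Q$ or of $-\beta Q$, then $\mu(P)\le\mu(Q)/\beta$. We also need four classical facts.

**Lemma 1** *Let $P\subset\mathbb R^k$ be a full-dimensional polytope.*

1. *$\operatorname{vol}(P-P)\le4^k\operatorname{vol}P$* [17].
2. *$P-P$ lies in a translate of $(k+1)P$* [18].
3. *A closed half-space containing the centroid of $P$ contains at least $1/e$ of its volume* [8].
4. *If $\Sigma$ has the largest volume among simplices spanned by vertices of $P$, then $P$ lies in a translate of $-k\Sigma$. Thus $\mu(\Sigma)\le k\mu(P)$ and $\operatorname{vol}P\le k^k\operatorname{vol}\Sigma$.*

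Part 4 holds because, by maximality, every barycentric coordinate with respect to $\Sigma$ is at most one on $P$.

**Lemma 2** *A full-dimensional lattice simplex $\Sigma\subset H$ whose vertices are congruent modulo $m$ has $\mu(\Sigma)\le k/m$.*

*Proof* The edges at one vertex are $mb_1,\dots,mb_k$ for independent lattice vectors $b_i$. So $(k/m)\Sigma$ contains a translate of $\sum_i[0,1]b_i$. Every translate of this parallelepiped contains an integer combination of the $b_i$. □

A small covering radius allows a region to be explored with few lattice points.

**Lemma 3** (Nets) *Let $P\subset\mathbb R^k$ be a polytope, $v\in P$, $\lambda\ge1$, $\theta\in(0,1]$ and $\mu(P)\le\theta/2$. There is a set $N(P,v,\lambda,\theta)$ of at most $(32(\lambda+1)/\theta)^k$ lattice points that meets every translate of $\theta P$ contained in $v+\lambda(P-P)$.*

*Proof* Put $D=P-P$ and $P_0=P-v$. The average of $\operatorname{vol}(P\cap(y-P))$ over $y\in2P$ is $2^{-k}\operatorname{vol}P$. So $P$ contains a translate of a convex body $Q=-Q$ of at least this volume, and $Q\subseteq D$.

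Take a maximal disjoint family of translates of $(\theta/4)Q$ centered in $v+\lambda D$. They lie in $v+(\lambda+1)D$, so by Lemma 1(1) there are at most $(32(\lambda+1)/\theta)^k$ of them. Their doubles cover $v+\lambda D$. Hence the same number of sets $u_j-(\theta/2)P_0$ cover it.

Choose a lattice point $z_j\in u_j+(\theta/2)P_0$ for each $j$. If $u+\theta P_0\subseteq v+\lambda D$, then $u\in u_j-(\theta/2)P_0$ for some $j$, and so $z_j\in u+\theta P_0$. □

### 2.2 Standing assumptions

**Assumption 1** The algorithm knows $x_0\in\mathcal X$, the number $p$, and $R\ge4$ such that $f(x)\le f(x_0)$ implies $\|x-x_0\|_2\le R$.

The set $\mathcal X$ may be infinite. We declare all points outside this ball infeasible, which amounts to intersecting each $K_i$ with the ball. Our output satisfies $f(x)\le f(x_0)$, so this does not affect its local optimality.

**Assumption 2** Calls to the stochastic oracle use independent copies of $\xi$. For a known $\sigma\ge0$, we have $\mathbb E\exp(s(F(x,\xi)-f(x)))\le\exp(s^2\sigma^2/2)$ for all $s\in\mathbb R$ and $x\in\mathcal X$.

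Throughout, $\delta\in(0,1/8]$. If $\sigma>0$, we require $\epsilon>0$. If $\sigma=0$, we take $\epsilon=0$ and read $\sigma/\epsilon$ as zero.

The algorithm has a confidence parameter $\delta'\le\delta$. An *$\eta$-estimate* of $f(x)$ is the mean of $\lceil2\sigma^2\eta^{-2}\ln(2/\delta')\rceil$ fresh observations, or one exact value if $\sigma=0$. It is *accurate* if its error is at most $\eta$, which has probability at least $1-\delta'$. At an infeasible point, the estimate is $+\infty$ and costs one feasibility call.

## 3 The flat search algorithm

Algorithm 1 uses three procedures. Procedure NE tests local optimality by neighborhood enumeration. Procedure FI files the better neighbor that NE finds. When FI has collected enough points in one flat, a search is run there: Procedure PS for piecewise quasiconvex problems, or Procedure CS for convex ones. The modulus $m$ is specified with each of these.

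> **Algorithm 1.** For $n=0,1,2,\dots$:
>
> 1. Run NE at $x_n$. If it finds no better neighbor, return $x_n$. Otherwise call that neighbor $y_n$.
> 2. Pass $y_n$ to FI. If no node fires, put $x_{n+1}=y_n$.
> 3. If a node fires with flat $H$ and buffer $Y$, run PS or CS on $(H,Y)$ to obtain a feasible point $x_n'$. Let $x_{n+1}$ be whichever of $y_n$ and $x'_n$ has the smaller $(\epsilon/8)$-estimate.

The geometric steps are finite computations on known rational polytopes; see [11] for the covering radius. We make no claim about their practical cost.

### 3.1 Procedures NE and FI: testing and filing

Procedure NE forms $(\epsilon/8)$-estimates at $x_n$ and its neighbors. It returns a neighbor whose estimate is lower than that of $x_n$ by more than $3\epsilon/4$, if there is one. Should it return the same point twice, which requires an inaccurate estimate, the algorithm aborts.

Procedure FI keeps one tree for each of the $m^d$ residue classes. Each node has a flat $H$ and an initially empty *buffer* $Y\subset H$. Each root has flat $\mathbb R^d$. A new point $y$ enters at the root of its class. At a node with $\dim H=k$, it is handled as follows.

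> 1. If $y\in\operatorname{aff}Z$ for some $Z\subseteq Y$ with $|Z|=\min\{|Y|,k\}$, choose one such $Z$. Pass $y$ to the child with flat $\operatorname{aff}Z$, creating that child if necessary.
> 2. Otherwise add $y$ to $Y$. If now $|Y|=pk+1$, the node *fires*: it reports $(H,Y)$, empties its buffer and deletes its descendants.

By construction, every buffer consists of congruent points in general position in its flat. A child has smaller dimension than its parent. Since the filed points are distinct, no node has dimension zero.

### 3.2 Procedure PS: searching a flat in the piecewise case

We first fix constants depending only on $k$ and $p$. Let $\Delta=\operatorname{conv}\{0,e_1,\dots,e_k\}$, and let $B(c,r)$ denote a closed Euclidean ball. Fix points $q_1,\dots,q_{pk+1}$ in general position in the interior of $\Delta$. Choose $\beta\in(0,1)$, then $\rho>1$, then $\theta\in(0,\beta/2]$, with the following properties.

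- **(P1)** The balls $B(q_i,\beta)$ lie in $\Delta$. The hull of any $k+1$ points taken from different ones contains a ball of radius $\beta$.
- **(P2)** The hull of a ball of radius $\beta$ in $\Delta$ and a point of norm at least $(\rho-1)/2$ has volume at least $2k^k\operatorname{vol}\Delta$.
- **(P3)** A convex subset of $B(0,\rho)$ containing no ball of radius $\theta$ has at most half the volume of a ball of radius $\beta$.

Property (P1) holds for small $\beta$ by continuity, and (P2) holds for large $\rho$. Property (P3) holds for small $\theta$ because the volume of a convex body is at most its inradius times its surface area.

For each full-dimensional lattice simplex $\Sigma\subset H$, fix an affine map taking $\Sigma$ to $\Delta$. It defines *$\Sigma$-coordinates*, in which a ball of radius $r$ contains a translate of $r\Sigma$.

Suppose $\mu(\Sigma)\le\theta/2$. Take a fixed finite $(\theta/2)$-dense subset of $B(0,\rho)$, and choose a lattice point within $\theta/2$ of each of its members. The resulting set $N(\Sigma)$ has bounded size and meets every ball of radius $\theta$ centered in $B(0,\rho)$. For each $i$, designate one point of $N(\Sigma)\cap B(q_i,\beta)$ as a *probe* of $\Sigma$. All probes lie in $\Sigma$.

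Put $a_s=(k/m)(k/\beta)^s$ for $0\le s\le p$. Choose $m=m(d,p)$ so large that $ka_{p-1}\le\theta/2$ for every $k\le d$. Finally, put

$$\Lambda=\lceil1+\log_2(d!\,(2R)^d)\rceil,\qquad \bar r=p^2+p\Lambda+1,\qquad \eta=\frac{\epsilon}{8(\bar r+2)}.$$

Within a call of PS, each point examined receives one $\eta$-estimate $\hat f$, which is stored.

> **Procedure PS$(H,Y)$.**
>
> 1. Put $A_0=Y$, $t_0=\max_Y\hat f+\eta$ and $t_r=t_0+2\eta r$.
> 2. For $r=0,\dots,\bar r-1$, perform the following round. For each $s=0,\dots,p-1$, call a simplex $\Sigma$ an *$s$-candidate* if its vertices are in $A_r$, $\mu(\Sigma)\le ka_s$, and all its probes have $\hat f\le t_r+\eta$. Select an $s$-candidate of largest volume, if one exists. Form $A_{r+1}$ by adding to $A_r$ the sets $N(\Sigma)$ of the selected simplices.
> 3. Return a point of $A_{\bar r}$ with the least estimate.

A candidate may straddle several pieces, each thinner than the candidate itself. The $p$ thresholds $a_s$ keep this loss of thickness from accumulating over the rounds.

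### 3.3 Procedure CS: searching a flat in the convex case

Here $p=1$ and $m=2304\,d(d+1)$. The procedure uses two operations on a lattice polytope $P$ with $\mu(P)\le1/24$ and a point $v\in P$.

> **Expand$(P,v)$**, given a rule for accepting points. Let $\|\cdot\|_P$ be the norm with unit ball $P-P$. Apply the rule to each $z\in N(P,v,5,1/2)$ with $\|z-v\|_P\ge2$. If some $z$ is accepted, replace $P$ by $\operatorname{conv}(P\cup\{z\})$ and repeat. Otherwise return $P$.
>
> **Contract$(P,v)$.** Let $c$ be the centroid of $P$, and put $W=(v+c+P)/3\subseteq P$. Return $\operatorname{conv}(W\cap N(P,v,1,1/12))$.

Sample sizes are chosen adaptively. For $\sigma>0$ and $j\ge0$, put

$$M=10^{4k},\qquad \eta_j=2^j\epsilon/1000,\qquad n_j=\lceil2\sigma^2\eta_j^{-2}\ln(2^{j+1}M/\delta')\rceil.$$

A mean of $n_j$ observations errs by more than $\eta_j$ with probability at most $2^{-j}\delta'/M$. The sequence $n_j$ is nonincreasing and eventually equals one.

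> **Procedure CS$(H,Y)$.** Pick $v\in Y$. Compute $P=\text{Expand}(\operatorname{conv}Y,v)$, accepting exactly the feasible points, and put $G=\text{Contract}(P,v)$. Then repeat the following *phase*.
>
> 1. If $\mu(G)>1/24$, return any vertex of $G$.
> 2. Pick $u\in G$. Let $E$ consist of the vertices of $G$ and the feasible points of $N(G,u,96,1/2)$.
> 3. Start a fresh stream of observations at each point of $E$. Using the first $n_j$ observations of each stream, let $\hat w_j$ be the largest mean at a vertex of $G$ minus the smallest mean on $E$. Let $J$ be the largest $j\ge0$ with $\hat w_j\ge102\eta_j$. If there is none, return any vertex of $G$.
> 4. At sample size $n_J$, let $\hat t$ be the largest mean at a vertex, and let $v\in E$ have the smallest mean. Compute $P=\text{Expand}(\operatorname{conv}(G\cup\{v\}),v)$, accepting a point if it is feasible and the mean of $n_J$ fresh observations is at most $\hat t$.
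> 5. Replace $G$ by $\text{Contract}(P,v)$.

The value $\hat w_j$ is constant for large $j$. So $J$ is found by scanning $j$ downward, and only $n_J$ observations per point are drawn. If $\sigma=0$, exact values replace all means, and step 3 returns precisely when the difference is zero.

## 4 Complexity analysis

We begin with two facts about Algorithm 1 that do not depend on how flats are searched.

**Lemma 4** *Suppose the $(\epsilon/8)$-estimates are accurate. Then $f(y_n)$ is strictly decreasing, and any returned point is an $\epsilon$-local solution with value at most $f(x_0)$. Whenever $x'_n$ is defined,*

$$f(y_l)<f(x_n')-\epsilon/4\qquad\text{for all }l>n. \tag{2}$$

*Proof* If NE finds no neighbor, then no neighbor is better by more than $\epsilon$. Otherwise $f(y_n)<f(x_n)-\epsilon/2$. Also $f(x_{n+1})\le f(y_n)+\epsilon/4$, and $f(x_{n+1})\le f(x_n')+\epsilon/4$ when $x_n'$ is defined. Chaining these inequalities gives the claims. □

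**Lemma 5** (Counting Lemma) *Suppose no node fires more than $\tau$ times, and put $b=(\tau+1)\big(d+\binom{pd}{d}\big)$. Then at most $2m^db^{d-k}$ nodes of dimension $k$ are ever created. Procedure NE is called at most $1+2m^db^{d-1}(\tau+1)(pd+1)$ times.*

*Proof* The firings of a node divide its life into at most $\tau+1$ periods. In one period, a node of dimension $k$ creates fewer than $k$ children while its buffer has fewer than $k$ points, and at most $\binom{pk}{k}$ afterwards. So it creates at most $b$ children in all.

A node of dimension $k$ has depth at most $d-k$, which gives the first claim. In total there are at most $2m^db^{d-1}$ nodes. Every call of NE except the last adds a point to one buffer, and each node stores at most $(\tau+1)(pd+1)$ points during its life. □

It remains to bound $\tau$.

### 4.1 Piecewise quasiconvex problems

Fix a flat $H$, and define the lattice polytopes

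$$C_i(t)=\operatorname{conv}\{x\in H\cap\mathbb Z^d\cap K_i:f_i(x)\le t\}.$$

By quasiconvexity, a lattice point of $H$ has $f\le t$ if and only if it lies in some $C_i(t)$. Put $\phi(0)=0$ and $\phi(V)=1+\log_2(k!\,V)$ for $V>0$. By (1), the potential

$$\Phi(t)=\sum_{i=1}^p\phi(\operatorname{vol}C_i(t))$$

is nondecreasing and takes values in $[0,p\Lambda]$. For a buffer $Y$, put $t^+(Y)=\max_Yf+2\eta(\bar r+1)$.

**Lemma 6** *Suppose the estimates in a call PS$(H,Y)$ are accurate, and let $x'$ be its output. Then $\Phi(t)\le\Phi(t^+(Y))-1$ for every $t<f(x')-2\eta$.*

*Proof* Let $P_i(r)=\operatorname{conv}(A_r\cap C_i(t_r))$. These polytopes increase with $r$. We have $t_0\ge\max_Yf$ and $|Y|=pk+1$, so some $C_i(t_0)$ contains $k+1$ points of $Y$. By Lemma 2, this index satisfies $\mu(P_i(r))\le a_0$ for all $r$.

Fix a round $r$. The other $p-1$ covering radii cannot occupy all $p$ intervals $(a_s,a_{s+1}]$, $0\le s<p$. Choose $s$ whose interval contains no $\mu(P_i(r))$.

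Suppose $\mu(P_i(r))\le a_s$. The largest simplex spanned by vertices of $P_i(r)$ has covering radius at most $ka_s$ by Lemma 1(4), and its probes lie in $C_i(t_r)$. It is therefore an $s$-candidate. Consequently an $s$-candidate $\Sigma$ is selected, and

$$\operatorname{vol}P_i(r)\le k^k\operatorname{vol}\Sigma\qquad\text{whenever }\mu(P_i(r))\le a_s. \tag{3}$$

From now on, balls and norms refer to $\Sigma$-coordinates. The $pk+1$ probes of $\Sigma$ belong to $A_{r+1}$ and have $f\le t_{r+1}$. So $k+1$ of them lie in a single $C_j(t_{r+1})$. By (P1), $P_j(r+1)$ contains a ball $B(c,\beta)\subseteq\Sigma$. Hence

$$\mu(P_j(r+1))\le ka_s/\beta=a_{s+1}.$$

By the choice of $s$, at least one of the following cases occurs.

*Case 1: $\mu(P_j(r))>a_{s+1}$.* The nonincreasing sequence $\mu(P_j(\cdot))$ crosses $a_{s+1}$ in this round. Each pair $(j,s)$ allows this once, so the case occurs in at most $p^2$ rounds.

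*Case 2: $\mu(P_j(r))\le a_s$ and $C_j(t_{r+1})\not\subseteq B(0,\rho)$.* By convexity, $C_j(t_{r+1})$ contains a point $y$ of norm $\rho$, and hence the ball $(y+B(c,\beta))/2$. This ball contains some $z\in N(\Sigma)$, and $z$ has norm at least $(\rho-1)/2$. Since $z\in P_j(r+1)$, (P2) and (3) give

$$\operatorname{vol}P_j(r+1)\ge2k^k\operatorname{vol}\Sigma\ge2\operatorname{vol}P_j(r)>0.$$

By (1), this case occurs in at most $p\Lambda$ rounds.

*Case 3: $C_j(t_{r+1})\subseteq B(0,\rho)$.* Since $\bar r>p^2+p\Lambda$, this case occurs in some round. Consider that round, and let $t<f(x')-2\eta$.

Every $z\in A_{\bar r}$ has $f(z)\ge f(x')-2\eta>t$. Applied to a probe, this gives $t<t_{r+1}$, so $C_j(t)\subseteq B(0,\rho)$. It also shows that $C_j(t)$ misses $N(\Sigma)$ and so contains no ball of radius $\theta$. By (P3),

$$\operatorname{vol}C_j(t)\le\tfrac12\operatorname{vol}C_j(t_{r+1}).$$

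The right side is positive, so $\Phi(t)\le\Phi(t_{r+1})-1$. Finally, $t_{r+1}\le t^+(Y)$. □

We can now prove the first main result.

**Theorem 1** *Fix $d$ and $p$. Let Problem Q be $p$-piecewise quasiconvex and satisfy Assumptions 1 and 2. Run Algorithm 1 with Procedure PS and a suitable $\delta'$. With probability at least $1-\delta$, it returns an $\epsilon$-local solution after $O(\log^dR)$ local optimality tests and*

$$O\Big(\log^{d+2}R\,\Big(1+\frac{\sigma^2}{\epsilon^2}\log^2R\,\log\frac{\log R}{\delta}\Big)\Big)$$

*oracle calls. The implied constants depend only on $d$ and $p$. If $\sigma=0$, the algorithm is deterministic and returns an exact local solution.*

*Proof* Consider the run up to its first inaccurate estimate, if there is one. Let a node fire with buffer $Y$, producing $x'$, and let it next fire with buffer $Y'$. By (2) and the definition of $\eta$,

$$t^+(Y')<f(x')-\epsilon/4+2\eta(\bar r+1)=f(x')-2\eta.$$

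Lemma 6 gives $\Phi(t^+(Y'))\le\Phi(t^+(Y))-1$. Thus each node fires at most $p\Lambda+1$ times. By Lemma 5, there are $O(\Lambda^d)$ tests and $O(\Lambda^{d-k+1})$ firings in dimension $k$.

In a call of PS, $|A_{\bar r}|=O(\Lambda)$. The call therefore considers $O(\Lambda^{k+1})$ simplices, each with $pk+1$ fixed probes. Summing over $k$, the number of estimates is at most a known quantity $U=O(\Lambda^{d+2})$.

Take $\delta'=\delta/U$. Then all estimates are accurate with probability at least $1-\delta$. Each costs $O(1+\sigma^2\epsilon^{-2}\Lambda^2\log(\Lambda/\delta))$ calls, and $\Lambda=O(\log R)$. □

### 4.2 Convex problems

Fix a flat $H$, and let $K=\operatorname{conv}(\mathcal X\cap H)$. Every lattice point of $K$ is feasible. Extend $f$ to $K$ as the lower convex envelope of its lattice values. This extension is continuous and convex, and it agrees with $f$ at lattice points.

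Let $y_*$ be a minimizer on $K$, with value $f_*$, and put $S(t)=\{x\in K:f(x)\le t\}$. For a lattice polytope $G\subseteq K$, put

$$t(G)=\max_Gf,\qquad g(G)=t(G)-f_*.$$

The maximum is attained at a vertex.

**Lemma 7** *The two operations have the following properties.*

1. *Each enlargement in Expand multiplies the volume by at least $1+2^{-k}$.*
2. *Let $S$ and $S^+$ be bounded convex sets, with $v\in S$ and the initial polytope contained in $S^+$. Suppose that all accepted points lie in $S^+$, and that all examined points of $(S+S^+)/2$ are accepted. Then Expand returns $P\subseteq S^+$ with $S\subseteq v+5(P-P)$.*
3. *The polytope $G=\mathrm{Contract}(P,v)$ satisfies $P-P\subseteq6(G-G)$.*

*Proof* *(Part 1)* If $\|z-v\|_P\ge2$, there is a linear function $\ell$ with $\max_P\ell-\min_P\ell=1$ and $\ell(z)\ge\ell(v)+2\ge\max_P\ell+1$. Then $\ell\ge\max_P\ell$ on $(z+P)/2$. This set lies in the enlarged polytope and misses the interior of $P$.

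*(Part 2)* The inclusion $P\subseteq S^+$ is preserved, so Expand terminates by part 1. Suppose the final $P$ has $S\not\subseteq v+5(P-P)$. By convexity, some $y\in S$ has $\|y-v\|_P=5$. The set $(y+P)/2$ contains a net point $z$, and $\|z-v\|_P\ge2$. This point would have been accepted, a contradiction.

*(Part 3)* Write $W=w_0+P/3$. Let a linear function $\ell$ have range of length $\omega$ on $P$, with maximizer $q$. The set $w_0+q/4+P/12\subseteq W$ contains a net point, at which $\ell\ge\max_W\ell-\omega/12$. The same argument applies to the minimum. So the range of $\ell$ on $G$ has length at least $\omega/3-\omega/6=\omega/6$. These lengths are the support functions of the two difference bodies. □

Procedure CS maintains the invariant

$$S(t(G))\subseteq u+96(G-G)\qquad\text{for all }u\in G. \tag{4}$$

It holds initially by Lemma 7 with $S=S^+=K$.

Put $w=t(G)-\min_Ef$. Under (4), the set $(y_*+G)/2\subseteq S(t(G))$ contains a point of $E$. Therefore

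$$g(G)/2\le w\le g(G). \tag{5}$$

**Lemma 8** *Consider a phase that starts with $G$ satisfying (4), has $g=g(G)>0$, and reaches step 4. Suppose every mean used in that step errs by at most $g/100$. Then Expand makes at most $10k2^k$ enlargements. The next polytope $G'$ satisfies (4) and $g(G')\le7g/8$. If $g(G')>0$, then*

$$\operatorname{vol}S(t(G'))\le(1-e^{-1}180^{-k})\operatorname{vol}S(t(G)). \tag{6}$$

*Proof* Write $t=t(G)$, $S=S(f_*+0.6g)$ and $S^+=S(f_*+1.02g)$. By (5), $f(v)\le f_*+0.52g$. Accepted points lie in $S^+$. Points of $(S+S^+)/2$ have $f\le f_*+0.81g$ and are accepted when examined. So Lemma 7(2) gives $P\subseteq S^+$ and $S\subseteq v+5(P-P)$.

By convexity, $S^+\subseteq2S(t)-y_*$. By (4) and Lemma 1(1), $\operatorname{vol}S^+\le768^k\operatorname{vol}G$. With Lemma 7(1), this bounds the number of enlargements.

Likewise $S(t)\subseteq2S-y_*$, and $y_*\in S$. Hence

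$$S(t)\subseteq v+15(P-P),\qquad \operatorname{vol}S(t)\le60^k\operatorname{vol}P. \tag{7}$$

On the set $(v+P+P)/3$, which contains $G'$, we have

$$f-f_*\le(0.52+2\cdot1.02)g/3<7g/8. \tag{8}$$

So $g(G')\le7g/8$. For $u\in G'\subseteq P$, (7) and Lemma 7(3) give

$$S(t(G'))\subseteq u+16(P-P)\subseteq u+96(G'-G').$$

Suppose now that $g(G')>0$. Let $z=(v+c+q)/3$, with $q\in P$, be a vertex of $G'$ where $f=t(G')$. Moving from $z$ directly away from $y_*$ either leaves $K$ or strictly increases $f$. So $z$ is a boundary point of $S(t(G'))$, and this set has a supporting hyperplane at $z$.

The set $(v+q+P)/3$ has centroid $z$, and it lies in $S(t)$ by (8). By Lemma 1(3), a part of it with volume at least $e^{-1}3^{-k}\operatorname{vol}P$ lies beyond the hyperplane. Together with (7), this proves (6). □

Two quantities thus decrease geometrically. The volume limits the number of phases, and the gap limits the number of phases that need large samples.

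**Lemma 9** *With probability at least $1-72\delta'$, Procedure CS uses $2^{O(k)}(\log R+\sigma^2\epsilon^{-2}\log(1/\delta'))$ calls and returns a feasible $x'$ such that*

$$f(x')\le t(T)+\epsilon/4 \tag{9}$$

*for every full-dimensional lattice simplex $T\subseteq K$ whose vertices are congruent modulo $m$.*

*Proof* By Lemma 2, $\mu(\operatorname{conv}Y)\le1/24$. Enlargement cannot increase the covering radius, so step 1 ensures that all later nets exist. By (1) and Lemma 7(1), the initial expansion makes $2^{O(k)}\log R$ feasibility calls.

By Lemma 3, $|E|\le6208^k+768^k\le M$. As long as its means satisfy the hypothesis of Lemma 8, step 4 examines at most $(10k2^k+1)384^k\le M$ points.

*(Sampling)* Suppose $\sigma>0$, and consider a phase that satisfies (4) and reaches step 3. Let $j_*$ be the largest $j\ge0$ with $104\eta_j\le w$, or zero if there is none. It is determined before the phase draws any observations.

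Call the phase *good* if two conditions hold. First, for every $j\ge j_*$, the means of the first $n_j$ observations in all streams err by at most $\eta_j$. Second, the fresh means in step 4, if it is reached, err by at most $\eta_J$.

Under the first condition, $|\hat w_j-w|\le2\eta_j$ for $j\ge j_*$. If $J$ exists, then $J\ge j_*$ and $g(G)\ge w\ge100\eta_J$. So Lemma 8 applies to a good phase that reaches step 4. If $J$ does not exist, then $w<104\eta_0$, and (5) gives $g(G)<\epsilon/4$. Given the past, the phase fails to be good with probability at most $3\cdot2^{-j_*}\delta'$. A good phase draws at most $2Mn_{j_*}$ observations.

A good phase with $j_*=j$ that reaches step 4 has $100\eta_j\le g(G)<416\eta_j$. Since $(8/7)^{11}>4.16$, there are at most 11 such phases before the first failure. Including the phase in which the procedure returns or first fails, each value of $j_*$ occurs at most 12 times. Summing the conditional probabilities bounds the probability of a failure by $12\sum_{j\ge0}3\cdot2^{-j}\delta'=72\delta'$.

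If $\sigma=0$, every phase is good, and a return in step 3 means $g(G)=0$.

*(Cost)* Suppose all phases are good. Each $G$ is a full-dimensional lattice polytope inside $S(t(G))$, and a phase with $g(G)=0$ returns. So (1) and (6) limit the number of phases to $\Pi=2^{O(k)}\log R$. Each phase makes at most $2M$ feasibility calls. The number of observations is at most

$$2M\Big(\Pi+12\sum_{j\ge0}2\sigma^2\eta_j^{-2}\ln(2^{j+1}M/\delta')\Big),$$

with the sum omitted if $\sigma=0$. This has the stated order.

*(Output)* A return in step 3 gives $f(x')\le f_*+\epsilon/4$, which implies (9). Consider a return in step 1. If $t(T)\le t(G)$, then (4) and Lemma 1(2) place $T$ in a translate of $96(k+1)G$. Lemma 2 then gives

$$\mu(G)\le96(k+1)k/m\le1/24,$$

contrary to the condition for returning. Hence $f(x')\le t(G)<t(T)$. □

**Theorem 2** *There is an absolute constant $C$ with the following property. Let Problem Q be convex and satisfy Assumptions 1 and 2. Run Algorithm 1 with Procedure CS and a suitable $\delta'$. With probability at least $1-\delta$, it returns an $\epsilon$-local solution after at most $(Cd)^{3d}$ local optimality tests and at most*

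$$(Cd)^{3d}\Big(\log R+\frac{\sigma^2}{\epsilon^2}\log\frac1\delta\Big)$$

*oracle calls. If $\sigma=0$, the algorithm is deterministic and returns an exact local solution.*

*Proof* Consider the run until an $(\epsilon/8)$-estimate is inaccurate or the conclusion of Lemma 9 fails. Suppose a node fires, producing $x'$, and later fires again. The second buffer spans a full-dimensional simplex $T$ in the same flat, with congruent feasible vertices. By (2), $t(T)<f(x')-\epsilon/4$, which contradicts (9).

So Lemma 5 applies with $\tau=1$ and $b=2(d+1)$. It bounds the number of tests by

$$U=1+2\big(2(d+1)m\big)^d,\qquad m=2304\,d(d+1).$$

An iteration makes at most $2d+3$ estimates outside CS and calls CS at most once. Take $\delta'=\delta/((2d+75)U)$. The total failure probability is then at most $\delta$. Lemma 9 gives the cost, since the factors $2^{O(d)}$ and $\log U$ can be absorbed into $C$. □

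Two consequences are worth recording. First, suppose every feasible point that is not an exact local solution has a neighbor better by more than a known $\epsilon>0$. Then the output in Theorem 2 is exact. For fixed $d$, once the budget $n$ exceeds a constant multiple of $\log R+\sigma^2/\epsilon^2$, the error probability can be made $\exp(-\Omega(n\epsilon^2/\sigma^2))$. For convex problems, this is a finite-budget counterpart of the exponential rates in [16], with an exponent that does not depend on the feasible set.

Second, the proofs never use that $y_n$ is adjacent to $x_n$. Both theorems therefore hold for any fixed finite neighborhood, with each test charged in proportion to its size. Without noise, NE may even be replaced by an oracle that returns an arbitrary better feasible point whenever one exists. Then $(Cd)^{3d}$ calls to that oracle, together with $(Cd)^{3d}\log R$ integer queries, solve a convex problem globally.

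## 5 Lower bounds

In this section algorithms may be randomized, and a *budget* is a bound on the number of calls in every run. The algorithms of Section 4 fit this convention if they are stopped when the stated number of calls is reached.

**Theorem 3** *Let $d\ge1$ and $R\ge4^{d+2}$. Suppose an algorithm finds an $\epsilon$-local solution with probability at least $1-\delta$ for every convex problem satisfying Assumptions 1 and 2.*

1. *Its budget exceeds $2^{(d-3)/2}\lfloor\frac13\log_2R\rfloor$. This holds even for a known linear objective.*
2. *If $\sigma>0$, its budget is at least $\frac{\sigma^2}{6\epsilon^2}\ln\frac1\delta$.*

*Hence, for fixed $d$, the minimax budget is $\Theta(\log R+\sigma^2\epsilon^{-2}\log(1/\delta))$.*

*Proof* *(Part 1)* Put $h=\max\{0,\lfloor d/2\rfloor-1\}$, $n=2^h$ and $L=\lfloor R/n\rfloor-1$. Then $n\ge2^{(d-3)/2}$, $64n^3\le R$ and $L\ge2R^{2/3}$.

Let $z_0=0,z_1,\dots,z_{n-1}$ list $\{0,1\}^h$ so that consecutive vectors differ in one bit. Let $u_t$ and $v_t$ count, for each bit, its upward and downward flips through time $t$. Thus $u_t-v_t=z_t$.

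Draw $\ell_0,\dots,\ell_{n-1}$ independently and uniformly from $\{1,\dots,L\}$. Form a planar staircase from the origin whose $t$th segment $I_t$ has length $\ell_t$. The segment points right for even $t$ and up for odd $t$. Define

$$\mathcal X=\bigcup_{t=0}^{n-1}\{(u_t,v_t)\}\times(I_t\cap\mathbb Z^2).$$

A spare coordinate, if there is one, is set to zero. For $d=1$, use only the segment $I_0$.

At a lattice point of $\operatorname{conv}\mathcal X$, the vector $u-v$ is a vertex $z_t$ of the unit cube. The point is therefore a convex combination of points with the single index $t$, and it belongs to $\mathcal X$. So the constraint is convex.

Moreover, $\mathcal X$ is a path of at most $R$ positive unit steps from $x_0=0$. For $f(x)=-(1+\epsilon)\sum_ix_i$, its endpoint is the only $\epsilon$-local solution. Since $f$ is known, only feasibility calls carry information.

By averaging, it suffices to consider a deterministic algorithm with $nq$ queries, where $q=\lfloor\frac12\log_2L\rfloor$. Divide them into stages $0,\dots,n-1$ of $q$ queries each. Run the algorithm against a modified oracle. In stage $t$, this oracle answers "infeasible" to every query beginning with $(u_s,v_s)$ for some $s>t$, and it is truthful otherwise.

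The answers before stage $t$ depend only on $\ell_0,\dots,\ell_{t-1}$. Given these lengths, fewer than $2^q\le\sqrt L$ different queries can occur in stage $t$. A fixed query with index $s>t$ is feasible with conditional probability at most $1/L$, because the line containing $I_s$ shifts with $\ell_{s-1}$. So the modified oracle errs at some time with probability at most $n/\sqrt L$.

Given $\ell_0,\dots,\ell_{n-2}$, the modified run has at most $\sqrt L$ possible outputs, each correct with probability at most $1/L$. The true run coincides with it unless the modified oracle errs. Thus the true run succeeds with probability at most $(n+1)/\sqrt L<1/2$. Finally, $q\ge\lfloor\frac13\log_2R\rfloor$.

*(Part 2)* Take $\mathcal X=\{0,e_1\}$ with Gaussian noise of variance $\sigma^2$. Let the two objective values be either $(0,2\epsilon)$ or $(2\epsilon,0)$. The correct answers differ, and each observation contributes Kullback–Leibler divergence $2\epsilon^2/\sigma^2$. With budget $n$, the Bretagnolle–Huber inequality [19] gives $2\delta\ge\frac12\exp(-2n\epsilon^2/\sigma^2)$. The claim follows because $\delta\le1/8$. □

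The last result shows that Theorem 1 does not extend to complements of convex sets.

**Theorem 4** *Let $d=2$ and $R\ge12$. Consider problems satisfying Assumption 1 with the known objective $f(x)=-(1+\epsilon)(x_1+x_2)$ and $\mathcal X=\mathbb Z^2\cap(K_1\setminus K_2)$, where $K_1$ and $K_2$ are hidden convex sets. Finding an $\epsilon$-local solution of each with probability at least $1/2$ requires a budget of at least $\lfloor(R/12)^{1/3}\rfloor$.*

*Proof* Put $n=\lfloor(R/12)^{1/3}\rfloor$, $L=8n$ and $\ell=nL$. Draw $U_0,\dots,U_{n-1}$ independently and uniformly from $\{0,\dots,L-1\}$. Let $\psi:[0,n\ell]\to\mathbb R$ be continuous, with $\psi(0)=0$ and slope $(tL+U_t)/\ell$ on $[t\ell,(t+1)\ell]$. The slopes increase and lie in $[0,1)$.

Let $K_1$ and $K_2$ be the epigraphs of $\psi$ and $\psi+2$. In column $x_1$, the feasible heights are $\lceil\psi(x_1)\rceil$ and $\lceil\psi(x_1)\rceil+1$. The lower point can move up. The upper point can move right, except in the last column. So the only $\epsilon$-local solution is $(n\ell,\psi(n\ell)+1)$. All feasible points are within $8\sqrt2\,n^3\le R$ of $x_0=0$.

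Take a deterministic algorithm with queries numbered $0,\dots,n-2$. Let a modified oracle answer query $t$ truthfully if $x_1\le(t+1)\ell$, and answer "infeasible" otherwise. Then query $t$ depends only on $U_0,\dots,U_{t-1}$.

For $(t+1)\ell<x_1\le n\ell$, the value $\psi(x_1)$ is $U_t$ plus a quantity independent of $U_t$. So each answer is wrong with probability at most $2/L$. The output of the modified run is independent of $U_{n-1}$ and is correct with probability at most $1/L$. The true run therefore succeeds with probability less than $2n/L=1/4$. □

Two quantitative gaps remain. For convex problems, the coefficient of $\log R$ lies between $2^{\Omega(d)}$ and $d^{O(d)}$. For piecewise quasiconvex problems, we do not know whether the power of $\log R$ must grow with $d$.
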